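\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\vc{{\bm c}}\def\vd{{\bm d}}\def\ve{{\bm e}}\def\vg{{\bm g}}\def\vh{{\bm h}}
\def\vs{{\bm s}}\def\vu{{\bm u}}\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\va{{\bm a}}\def\vphi{{\bm\phi}}
\def\mA{{\bm A}}\def\mB{{\bm B}}\def\mG{{\bm G}}\def\mP{{\bm P}}
\def\mW{{\bm W}}\def\mY{{\bm Y}}\def\mZ{{\bm Z}}
\def\E{\mathbb{E}}
\def\Err{\mathrm{Err}}

\title{Momentum Tracking: Exact Convergence Rate, Provable Benefit of Momentum, and Single-Loop Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum Tracking \citep{takezawa2023} is a decentralized method with momentum whose non-convex convergence rate does not involve data heterogeneity.
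However, its known rate is minimized when the momentum is switched off, and it guarantees a linear speedup only after $\mathcal{O}(N^3/p^8)$ rounds, where $N$ is the number of nodes and $p$ is the spectral gap.
In this study, we determine the rate of the unmodified method.
Under the original assumptions, we prove an upper bound that depends on the whole spectrum of the mixing matrix.
We then prove a matching lower bound for every momentum coefficient $\beta\in[0,1)$ and every vertex-transitive network, throughout the range in which the original bound is non-trivial.
The two bounds show that momentum strictly helps: the higher-order noise term is of order $R^{-2/3}$ after $R$ rounds for every fixed $\beta$, and of order $R^{-4/5}$ for the best $\beta$.
The analysis also leads to an accelerated variant that uses one stochastic gradient and one gossip step per round.
Its transient time is $\mathcal{O}(NM^{2/3}/p)$, where $M<N$ is an effective number of slowly mixing modes.
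This is never worse than the best published single-loop bound $\mathcal{O}(N^{5/3}/p)$ and is polynomially smaller on rings and tori.
On rings and paths, the variant attains the optimal rate with no logarithmic factor.
\end{abstract}

\section{Introduction}
In decentralized learning, $N$ nodes train a common model while keeping their data local and communicating only with their neighbors.
Two difficulties arise: the local data distributions differ, and information spreads slowly over a sparse network.
The cost of the network is usually summarized by the \emph{transient time}, the number of rounds after which a method converges as fast as centralized minibatch SGD.

Neural networks are almost always trained with momentum, but local momentum amplifies the differences between nodes \citep{lin2021,yuan2021}.
\citet{takezawa2023} addressed this with Momentum Tracking.
For smooth non-convex objectives, their Theorem~1 bounds the average squared gradient norm after $R$ rounds by
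\begin{align}
\label{eq:old}
\mathcal{O}\Biggl(\sqrt{\frac{r_0\sigma^2L}{NR}}
+\left(\frac{r_0^2\sigma^2L^2}{p^4R^2(1-\beta)}\Bigl(1+\frac{p\beta^2}{1-\beta}\Bigr)\right)^{\frac13}
+\frac{Lr_0}{(1-\beta)p^2R}\sqrt{1+\frac{\beta^2}{(1-\beta^2)^3p}}\Biggr),
\end{align}
in the notation of Sec.~\ref{sec:setup}.
No measure of heterogeneity appears.
However, the bound increases with $\beta$, and its authors left open whether $\beta>0$ has a theoretical benefit.

Later studies obtained better bounds for other algorithms.
Among single-loop methods, which use one stochastic gradient and one gossip step per round, the best published transient time we know of is $\mathcal{O}(N^{5/3}/p)$ \citep{huang2026,huang2025}.
With inner communication loops and large batches, $N/p$ is achievable up to logarithmic factors \citep{lu2021,yuan2022}.
These results do not tell us the true rate of Momentum Tracking, or how much its worst case improves with momentum.
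They also leave a polynomial gap for single-loop methods on a network as simple as the ring.

In this work, we give \textbf{matching upper and lower bounds} for Momentum Tracking as a function of $\beta$ and of the eigenvalues of the mixing matrix (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
They identify the best $\beta$ and separate it from $\beta=0$ (Corollary~\ref{cor:tuned}).
We then propose \textbf{Accelerated Momentum Tracking} (Theorem~\ref{thm:acc}), which lowers the single-loop transient time on the ring from $N^{11/3}$ to the optimal $N^3$.
Table~\ref{table:summary} compares the results.

\begin{table}[t]
\caption{Transient times of single-loop methods for $L=r_0=\sigma=1$ and positive semidefinite $\mW$. The examples use lazy uniform weights, and sums run over $k\ge2$. Rows marked ``exact'' have matching lower bounds on transitive networks. Multi-loop methods achieve $N/p$ up to logarithmic factors.}
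\label{table:summary}
\centering
\resizebox{\linewidth}{!}{
\begin{tabular}{lccccc}
\toprule
& General & Ring & 2D torus & 3D torus & Hypercube\\
\midrule
Momentum Tracking \citep{takezawa2023} & $N^3/p^8$ & $N^{19}$ & $N^{11}$ & $N^{25/3}$ & $N^3\log^8N$\\
EDM \citep{hu2025} & $N^3/p^2$ & $N^7$ & $N^5$ & $N^{13/3}$ & $N^3\log^2N$\\
DSMT, LMT \citep{huang2026,huang2025} & $N^{5/3}/p$ & $N^{11/3}$ & $N^{8/3}$ & $N^{7/3}$ & $N^{5/3}\log N$\\
\midrule
\textbf{Momentum Tracking, fixed $\beta$ (exact)} & $N(\sum_k(1-\lambda_k)^{-1})^2$ & $N^5$ & $N^3\log^2N$ & $N^3$ & $N^3$\\
\textbf{Momentum Tracking, best $\beta$ (exact)} & $N(\sum_k(1-\lambda_k)^{-3})^{2/3}$ & $N^5$ & $N^3$ & $N^{7/3}$ & $\bm{N^{5/3}}$\\
\textbf{Accelerated Momentum Tracking} & $NM^{2/3}/p$ & $\bm{N^3}$ & $\bm{N^2\log^{2/3}N}$ & $\bm{N^{17/9}}$ & $N^{5/3}\log^{1/3}N$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries and Related Work}
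\subsection{Decentralized Learning}
We consider $N\ge2$ nodes that solve
\begin{align*}
\min_{\vx\in\mathbb{R}^d}f(\vx)\coloneqq\frac1N\sum_{i=1}^Nf_i(\vx),\qquad f_i(\vx)\coloneqq\E_{\xi_i\sim\mathcal{D}_i}F_i(\vx;\xi_i).
\end{align*}
They communicate through a mixing matrix $\mW\in[0,1]^{N\times N}$, which is symmetric, satisfies $\mW\mathbf1=\mathbf1$, and has $W_{ij}=0$ for distinct non-adjacent nodes.
Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_N$.
A bar denotes the average over nodes.

The rate of Distributed SGD depends on data heterogeneity \citep{lian2017,koloskova2020}, and it was recently refined using the whole spectrum of $\mW$ \citep{takezawa2026}.
For zero-respecting decentralized algorithms, \citet{lu2021} and \citet{yuan2022} proved the lower bound
\begin{align}
\label{eq:minimax}
\Omega\Biggl(\sqrt{\frac{r_0\sigma^2L}{NR}}+\frac{Lr_0}{\sqrt p\,R}\Biggr)
\end{align}
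on paths and on ring lattices, respectively.
Their multi-loop methods, DeTAG and MG-DSGD, match it up to logarithmic factors.

\subsection{Gradient Tracking}
Gradient Tracking \citep{lorenzo2016,nedic2017} cancels heterogeneity by maintaining a local estimate of the global gradient.
\citet{koloskova2021} and \citet{alghunaim2022} sharpened its dependence on the spectral gap.
The analysis closest to ours is that of \citet{alghunaim2026}.
For strongly convex objectives and no momentum, they wrote the disagreement between nodes as an exact convolution and averaged the noise over all eigenvalues.
They also showed, with a lower bound on a family of networks, that eigenvalues near $-1$ have a cubic cost.

\subsection{Momentum}
\label{sec:mt}
Let $\vg_i^{(r)}\coloneqq\nabla F_i(\vx_i^{(r)};\xi_i^{(r)})$.
With step size $\eta\ge0$ and momentum coefficient $\beta\in[0,1)$, Momentum Tracking is
\begin{align}
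\label{eq:mt1}
\vu_i^{(r+1)}&=\beta\vu_i^{(r)}+\vg_i^{(r)},\\
\label{eq:mt2}
\vx_i^{(r+1)}&=\sum_jW_{ij}\vx_j^{(r)}-\eta\bigl(\vu_i^{(r+1)}-\vc_i^{(r)}\bigr),\\
\label{eq:mt3}
\vc_i^{(r+1)}&=\sum_jW_{ij}\bigl(\vc_j^{(r)}-\vu_j^{(r+1)}\bigr)+\vu_i^{(r+1)},
\end{align}
started from $\vx_i^{(0)}=\vx^{(0)}$ and $\vu_i^{(0)}=\vc_i^{(0)}=\frac1{1-\beta}(\vg_i^{(0)}-\bar\vg^{(0)})$.
The case $\beta=0$ is Gradient Tracking.
We allow $\vg_i^{(0)}$, and only this gradient, to be an average of $b\ge1$ independent samples.
The method of \citet{takezawa2023} has $b=1$.

\citet{huang2026} observed that $\beta$ close to one reduces the noise entering the tracking variable.
Their method DSMT combines this with loopless Chebyshev acceleration \citep{song2024}.
\citet{huang2025} added local updates and showed that the resulting rate is minimax optimal within two families of methods.
Momentum has also been combined with exact diffusion \citep{hu2025} and with compression \citep{islamov2025}.

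\section{Proposed Method and Main Results}
\subsection{Setup}
\label{sec:setup}
Our assumptions are those behind Eq.~(\ref{eq:old}). None of them restricts data heterogeneity.

\begin{assumption}
\label{as:1}
$f(\vx^{(0)})-\inf f\le r_0$ for some $r_0>0$.
\end{assumption}
\begin{assumption}
\label{as:2}
$p\coloneqq1-\max_{k\ge2}\lambda_k^2>0$.
\end{assumption}
\begin{assumption}
\label{as:3}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}
\label{as:4}
Samples are independent across nodes and rounds. For all $i$ and $\vx$, $\E\nabla F_i(\vx;\xi_i)=\nabla f_i(\vx)$ and $\E\|\nabla F_i(\vx;\xi_i)-\nabla f_i(\vx)\|^2\le\sigma^2$.
\end{assumption}

This $p$ is the largest constant allowed in the mixing assumption of \citet{takezawa2023}.
We measure the error by
\begin{align*}
\Err\coloneqq\frac1R\sum_{r=0}^{R-1}\E\bigl\|\nabla f(\bar\vx^{(r)})\bigr\|^2 .
\end{align*}
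The symbols $\mathcal{O}$, $\Omega$, $\Theta$, $\lesssim$, and $\asymp$ hide only absolute constants.
The transient time of a rate is the value of $R$ beyond which $\sqrt{r_0\sigma^2L/(NR)}$ is its dominant term.
The choice $\eta=0$ always gives the trivial bound $\Err\le2Lr_0$.

We call $\mW$ \emph{transitive} if any node can be mapped to any other by a permutation that preserves $\mW$.
Rings, tori, hypercubes, symmetric exponential graphs, and complete graphs with uniform weights are transitive.

\subsection{Accelerated Momentum Tracking}
The proposed variant keeps Eq.~(\ref{eq:mt1}) and replaces Eqs.~(\ref{eq:mt2}-\ref{eq:mt3}) by
\begin{align}
\label{eq:amt1}
\vs_i^{(r)}&=\frac14\Bigl(\sum_jW_{ij}\vx_j^{(r)}-\vx_i^{(r)}\Bigr),\\
\label{eq:amt2}
\vc_i^{(r+1)}&=\vc_i^{(r)}+\vs_i^{(r)},\qquad \vd_i^{(r+1)}=(1-\theta)\vd_i^{(r)}+\vs_i^{(r)},\\
\label{eq:amt3}
\vx_i^{(r+1)}&=\vx_i^{(r)}-\eta\vu_i^{(r+1)}+\vc_i^{(r+1)}+\vd_i^{(r+1)}.
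\end{align}
We set $\theta=\sqrt{1-\lambda_2}/8$ and $b=\lceil1/\theta\rceil$.
The values $\vx_i^{(0)}$ and $\vu_i^{(0)}$ are as in Sec.~\ref{sec:mt}, while $\vc_i^{(0)}=\eta\vu_i^{(0)}$ and $\vd_i^{(0)}=\mathbf0$.

The variable $\vc_i$ accumulates the disagreement and cancels heterogeneity, as in EXTRA \citep{shi2015}.
The variable $\vd_i$ is a second momentum that acts only on the disagreement, in the spirit of accelerated consensus \citep{liu2011}.
Each node transmits one vector per round, whereas Momentum Tracking and DSMT transmit two.

\subsection{Convergence Analysis}
The rate of Momentum Tracking is governed by a noise gain $V_\beta$ and a time scale $K_\beta$:
\begin{align*}
V_\beta\coloneqq\frac1N\sum_{k=2}^N\frac{(1-\beta)^2}{(1-\lambda_k)(1+\lambda_k)^3(1-\beta\lambda_k)^2},\qquad
K_\beta\coloneqq\frac1{1-\beta}+\frac1{1-\lambda_2}+\frac{1-\beta}{(1+\lambda_N)^2}.
\end{align*}
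We also define $I_\beta\coloneqq\frac1N\sum_{k=2}^N\frac{1-\beta}{(1-\lambda_k)^3(1-\beta\lambda_k)}$, which accounts for the noise in the initial values, and
\begin{align}
\label{eq:phi}
\Phi_\beta\coloneqq\sqrt{\frac{r_0\sigma^2L}{NR}}+\left(\frac{r_0^2\sigma^2L^2V_\beta}{R^2}\right)^{\frac13}+\frac{Lr_0K_\beta}{R}.
\end{align}
The proofs are in Secs.~\ref{sec:upper}--\ref{sec:acc}.

\begin{theorem}[Upper bound]
\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:4}, for every $\beta\in[0,1)$ and $R\ge1$, there is a step size, depending only on $(\mW,\beta,b,L,r_0,\sigma,R)$, with which Momentum Tracking satisfies
\begin{align*}
\Err=\mathcal{O}\Biggl(\Phi_\beta+\frac1R\left(\frac{r_0^2\sigma^2L^2I_\beta}{b}\right)^{\frac13}\Biggr).
\end{align*}
Moreover, there is such a step size with $\Err=\mathcal{O}(\min\{Lr_0,\Phi_\beta\})$ if any one of the following holds:
\begin{align*}
\text{(i) } R\ge\frac1{(1-\beta)p^2},\qquad\text{(ii) }\sigma^2\le Lr_0,\qquad\text{(iii) } b\ge\frac1p.
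\end{align*}
\end{theorem}

\begin{theorem}[Lower bound]
\label{thm:lower}
Let $\mW$ be transitive with $p>0$, and let $R\ge p^{-2}$.
For all $L,r_0>0$, $\sigma\ge0$, $b\ge1$, $\beta\in[0,1)$, and $\eta\ge0$, there is a problem satisfying Assumptions~\ref{as:1}--\ref{as:4} on which Momentum Tracking has
$\Err=\Omega(\min\{Lr_0,\Phi_\beta\})$.
\end{theorem}

\begin{remark}
If (i) fails, the last term of Eq.~(\ref{eq:old}) exceeds $Lr_0$.
Hence, on transitive networks, the worst-case error of the unmodified method with its best step size is $\Theta(\min\{Lr_0,\Phi_\beta\})$ wherever Eq.~(\ref{eq:old}) is non-trivial.
\end{remark}

\begin{corollary}[Rate in terms of the spectral gap]
\label{cor:gap}
For every $\mW$,
\begin{align}
\label{eq:gap}
\Phi_\beta\lesssim\sqrt{\frac{r_0\sigma^2L}{NR}}+\left(\frac{r_0^2\sigma^2L^2(1-\beta)^2}{p^3R^2}\right)^{\frac13}+\frac{Lr_0}R\left(\frac1{1-\beta}+\frac{1-\beta}{p^2}\right).
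\end{align}
For every even $N$ and every $p\in(0,1]$, there is a transitive $\mW$ for which the two sides have the same order.
\end{corollary}

\begin{corollary}[Best momentum coefficient]
\label{cor:tuned}
Let $Q\coloneqq\frac1N\sum_{k=2}^N(1-\lambda_k^2)^{-3}\le p^{-3}$. Then
\begin{align}
\label{eq:tuned}
\inf_{\beta\in[0,1)}\Phi_\beta\asymp\Phi_\star\coloneqq\sqrt{\frac{r_0\sigma^2L}{NR}}+\left(\frac{r_0^4\sigma^2L^4Q}{R^4}\right)^{\frac15}+\frac{Lr_0}{pR},
\end{align}
and this order is attained by $1-\beta=\min\{p,(Lr_0/(\sigma^2QR))^{1/5}\}$.
Thus, under (ii) or (iii), Momentum Tracking achieves $\mathcal{O}(\min\{Lr_0,\Phi_\star\})$.
If $\mW$ is transitive and $R\ge p^{-2}$, no pair $(\eta,\beta)$ has a worst-case error of smaller order.
\end{corollary}

\begin{theorem}[Acceleration]
\label{thm:acc}
Let $M\coloneqq\sum_{k=2}^N\frac{1-\lambda_2}{1-\lambda_k}\in[1,N-1]$.
Under Assumptions~\ref{as:1}--\ref{as:4}, for every $R\ge1$, there are $\eta$ and $\beta$, depending only on $(\mW,L,r_0,\sigma,R)$, with which Accelerated Momentum Tracking satisfies
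\begin{align}
\label{eq:acc}
\Err=\mathcal{O}\Biggl(\sqrt{\frac{r_0\sigma^2L}{NR}}+\left(\frac{r_0^4\sigma^2L^4M}{N(1-\lambda_2)^{3/2}R^4}\right)^{\frac15}+\frac{Lr_0}{\sqrt{1-\lambda_2}\,R}\Biggr).
\end{align}
\end{theorem}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:acc} do not require transitivity.
Like Eq.~(\ref{eq:old}), they use one global average, $\bar\vg^{(0)}$, at initialization.
Remark~\ref{rem:zero} describes what changes without it.
\end{remark}

\subsection{Discussion}
\textbf{Comparison with the original analysis:}
Each term of Eq.~(\ref{eq:gap}) is at most a constant times the corresponding term of Eq.~(\ref{eq:old}).
Since $I_\beta\le8/p^3$, the additional term in Theorem~\ref{thm:upper} is also dominated by the second term of Eq.~(\ref{eq:old}).
Thus, Theorem~\ref{thm:upper} implies Eq.~(\ref{eq:old}) for all parameters.
The role of $\beta$ in the second term is reversed: the term diverges as $\beta\to1$ in Eq.~(\ref{eq:old}), but it vanishes in Eq.~(\ref{eq:gap}).

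\textbf{Comparison with Gradient Tracking:}
Theorem~\ref{thm:lower} includes $\beta=0$, so it shows that the benefit of momentum is a property of the algorithm and not of the analysis.
Because $V_0\ge1/32$, Eqs.~(\ref{eq:mt1}-\ref{eq:mt3}) with $\beta=0$ have transient time $\Omega(N^3)$ on every transitive network.\footnote{\citet{takezawa2023} quote a rate for Gradient Tracking with the factor $1/(\sqrt pc+p\sqrt N)$, which decays in $N$. The recursion behind it \citep[Lemma~28]{koloskova2021} adds the two contributions and corresponds to $1/(\sqrt pc)+1/(p\sqrt N)$, which is consistent with Theorem~\ref{thm:lower}.}
With the best $\beta$, it is $\Theta(N^{5/3})$ on the hypercube and $\Theta(N^{7/3})$ on the 3D torus.
Momentum can help even when $\sigma=0$.
On the network of Corollary~\ref{cor:gap}, the error is $\Theta(Lr_0/(p^2R))$ for $\beta=0$ and $\Theta(Lr_0/(pR))$ for $\beta=1-p$.
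On the other hand, the transient time on the ring is $\Theta(N^5)$ with or without tuning $\beta$, so any improvement there requires a different algorithm.

\textbf{Comparison with accelerated methods:}
Let $A$ and $B$ be the first and third terms of Eq.~(\ref{eq:acc}).
The second term equals $A^{2/5}(M^{1/3}B)^{3/5}$, so the rate is $\mathcal{O}(A+M^{1/3}B)$.
Since $1-\lambda_2\ge p/2$, the transient time is $\mathcal{O}(NM^{2/3}/p)$.
This is smaller than the bound for DSMT and LMT by the factor $(N/M)^{2/3}$.

On rings and paths with lazy uniform weights, $M\lesssim\sum_kk^{-2}=\mathcal{O}(1)$, and Eq.~(\ref{eq:acc}) has exactly the order of Eq.~(\ref{eq:minimax}).
The initialization does not affect this conclusion.
It takes $\mathcal{O}(N)$ samples per node and $\mathcal{O}(N)$ rounds of neighbor communication, and the bound is non-trivial only for $R\gtrsim N$.
On these networks, and on the 2D torus where $M\asymp\log N$, the result therefore also improves on the logarithmic factors of DeTAG and MG-DSGD.
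When $M$ grows polynomially in $N$, those multi-loop methods retain the better dependence on $N$.

\section{Conclusion}
We determined the non-convex rate of Momentum Tracking up to absolute constants, showed that momentum strictly improves its worst case, and found the best momentum coefficient.
The same analysis gave a single-loop variant that is optimal on rings and paths.
Our lower bound concerns Momentum Tracking with constant parameters on transitive networks, and we do not claim that $V_\beta$ is exact on irregular networks.
The tuned parameters depend on the spectrum of $\mW$, and we have not evaluated the new variant experimentally.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

\subsection{Technical Lemma}
Part (a) below is the usual step size tuning \citep{koloskova2020}. We read $1/0$ as $\infty$.

\begin{lemma}
\label{lem:tune}
(a) For $\bar\delta,J>0$, the choice $\delta=\min\{\bar\delta,(\frac{NLr_0}{\sigma^2R})^{1/2},(\frac{Lr_0}{\sigma^2JR})^{1/3}\}$ gives
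\begin{align*}
\frac{Lr_0}{\delta R}+\frac{\delta\sigma^2}N+\delta^2\sigma^2J\le2\sqrt{\frac{r_0\sigma^2L}{NR}}+2\left(\frac{r_0^2\sigma^2L^2J}{R^2}\right)^{\frac13}+\frac{Lr_0}{\bar\delta R}.
\end{align*}
(b) Let $\Psi(\alpha)\coloneqq(r_0^2\sigma^2L^2\alpha^2J/R^2)^{1/3}+\frac{Lr_0}{\alpha R}$ and $\Psi_\star\coloneqq(r_0^4\sigma^2L^4J/R^4)^{1/5}$.
Then $\Psi(\alpha)\ge\Psi_\star$ for all $\alpha>0$.
For $\bar\alpha>0$, the choice $\alpha=\min\{\bar\alpha,(\frac{Lr_0}{\sigma^2JR})^{1/5}\}$ gives $\Psi(\alpha)\le2\Psi_\star+\frac{Lr_0}{\bar\alpha R}$.
\end{lemma}
\begin{proof}
The upper bounds follow by substitution.
The lower bound holds because $\Psi_\star$ is the geometric mean of the two terms of $\Psi(\alpha)$ with weights $3/5$ and $2/5$.
\end{proof}

\subsection{Additional Notation}
We write
\begin{align*}
\alpha\coloneqq1-\beta,\quad\gamma\coloneqq\eta/\alpha,\quad\delta\coloneqq\gamma L,\quad\mu\coloneqq1-\lambda_2,\quad\nu\coloneqq1+\lambda_N,
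\end{align*}
and drop the subscript $\beta$ from $K$, $V$, and $I$.
Let $v(\lambda_k)$ and $\iota(\lambda_k)$ be the summands of $V$ and $I$.
The letters $c$ and $C$ denote positive absolute constants.
From $\min\{\mu,\nu\}=1-\max_{k\ge2}|\lambda_k|$ and $2/\nu\le1/\alpha+\alpha/\nu^2$, we get
\begin{align}
\label{eq:basic}
p/2\le\min\{\mu,\nu\}\le p,\qquad K\ge\max\{1/\alpha,1/\mu,1/\nu\}\ge1/p.
\end{align}
From $1-\beta\lambda=\alpha+\beta(1-\lambda)$, we get for $\lambda\in\{\lambda_2,\dots,\lambda_N\}$
\begin{align}
\label{eq:iota}
\iota(\lambda)\le\frac1{\mu^3},\qquad
\frac{\iota(\lambda)}{v(\lambda)}=\frac{(1+\lambda)^3(1-\beta\lambda)}{\alpha(1-\lambda)^2}\le\frac8\mu\Bigl(\frac1\mu+\frac1\alpha\Bigr)\le\frac{8K}\mu .
\end{align}

For sequences of random vectors $\va^{(r)}$ and of random $d\times N$ matrices $\mA^{(r)}$, let
\begin{align*}
\|\va\|_R^2\coloneqq\frac1R\sum_{r<R}\E\|\va^{(r)}\|^2,\qquad\|\mA\|_R^2\coloneqq\frac1{NR}\sum_{r<R}\E\|\mA^{(r)}\|_F^2 .
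\end{align*}
All such norms below are finite by Assumptions~\ref{as:3} and~\ref{as:4}.
We identify a sequence with its power series $\sum_r\va^{(r)}w^r$.
We define $(\Delta\mA)^{(0)}\coloneqq\mathbf0$ and $(\Delta\mA)^{(r)}\coloneqq\mA^{(r)}-\mA^{(r-1)}$, so that $\Delta\mA=(1-w)\mA-\mA^{(0)}$.

A \emph{filter} is a real rational function $H(w)=\sum_{j\ge0}H_jw^j$ with no pole in $|w|\le1$.
It acts on sequences by convolution.
We write $\|H\|_\infty\coloneqq\max_{|w|=1}|H(w)|$ and $\|H\|_2^2\coloneqq\sum_jH_j^2=\frac1\pi\int_0^\pi|H(e^{\mathrm i\omega})|^2d\omega$.
Let $\vphi_1=\mathbf1/\sqrt N,\vphi_2,\dots,\vphi_N$ be orthonormal eigenvectors of $\mW$.
A family of filters $H=(H_\lambda)$ acts on matrix sequences by
\begin{align*}
(H*\mA)^{(r)}\coloneqq\sum_{k=2}^N\sum_{j=0}^rH_{\lambda_k,j}\,\mA^{(r-j)}\vphi_k\vphi_k^\top .
\end{align*}
The outputs at rounds $r<R$ do not depend on later inputs.
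Hence, Parseval's identity applied to the truncated input gives
\begin{align}
\label{eq:gain}
\|H*\va\|_R\le\|H\|_\infty\|\va\|_R,\qquad\|H*\mA\|_R\le\max_{k\ge2}\|H_{\lambda_k}\|_\infty\|\mA\|_R .
\end{align}
Let $\vh^{(r)}\coloneqq\frac1N\sum_i\nabla f_i(\vx_i^{(r)})$.
The sequence $\bar\vg-\vh$ consists of martingale differences with variance at most $\sigma^2/N$, so
\begin{align}
\label{eq:avg}
\|H*\bar\vg\|_R\le\|H\|_\infty\|\vh\|_R+\|H\|_2\,\sigma/\sqrt N .
\end{align}

\subsection{Momentum Tracking in Matrix Notation}
Let $\mY^{(r)}$ and $\mG^{(r)}$ be the matrices with columns $\vx_i^{(r)}-\bar\vx^{(r)}$ and $\vg_i^{(r)}$, respectively.

\begin{lemma}
\label{lem:rep}
Momentum Tracking satisfies
\begin{gather}
\label{eq:mean}
\bar\vu^{(0)}=\mathbf0,\qquad\bar\vu^{(r+1)}=\beta\bar\vu^{(r)}+\bar\vg^{(r)},\qquad\bar\vx^{(r+1)}=\bar\vx^{(r)}-\eta\bar\vu^{(r+1)},\\
\label{eq:dis}
\mY=-\gamma\,S*\Delta\mG,
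\end{gather}
where $S_\lambda(w)=\dfrac{\alpha w}{(1-\lambda w)^2(1-\beta w)}$.
\end{lemma}
\begin{proof}
Averaging Eq.~(\ref{eq:mt3}) gives $\bar\vc^{(r)}=\bar\vc^{(0)}=\mathbf0$, and Eq.~(\ref{eq:mean}) follows.
Fix $k\ge2$ and let $\lambda=\lambda_k$.
Put $x_r=\sum_i\phi_{k,i}\vx_i^{(r)}$, and define $u_r$, $c_r$, $g_r$ in the same way.
The initialization gives $x_0=0$ and $u_1=u_0=c_0=g_0/\alpha$.
Differencing Eq.~(\ref{eq:mt1}) therefore yields
\begin{align}
\label{eq:du}
\sum_{r\ge0}(u_{r+1}-u_r)w^r=\frac{\Delta g}{1-\beta w}.
\end{align}
Let $m_r=u_{r+1}-c_r$.
Then $m_0=0$, Eq.~(\ref{eq:mt3}) gives $m_r=\lambda m_{r-1}+u_{r+1}-u_r$, and Eq.~(\ref{eq:mt2}) gives $x_{r+1}=\lambda x_r-\eta m_r$.
Thus, $x=-\frac{\eta w}{(1-\lambda w)^2(1-\beta w)}\Delta g$.
\end{proof}

Whenever Eq.~(\ref{eq:dis}) holds for a family $S$, we write $T_\lambda\coloneqq(1-w)S_\lambda$ and
\begin{align*}
\mathcal V\coloneqq\frac1N\sum_{k=2}^N\Bigl(\|T_{\lambda_k}\|_2^2+\frac{\|S_{\lambda_k}\|_2^2}{bR}\Bigr).
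\end{align*}

\subsection{Proof Sketch}
We view the method as a linear system in feedback with the gradients, as in \citet{lessard2016}.
Only differences of gradients enter Eq.~(\ref{eq:dis}), which is why heterogeneity never appears.
These differences have three sources: noise, disagreement, and the movement of $\bar\vx$.
The energy of the filter measures the first and gives $V$.
Its peak gain controls the other two and restricts the step size to $\delta\lesssim1/K$.
For the third source, we compare $\bar\vx$ across about $1/\delta$ rounds rather than one, so that the noise in its movement partly cancels.

\subsection{Useful Lemma}
\begin{lemma}
\label{lem:freq}
For the filters of Lemma~\ref{lem:rep} and $\lambda\in\{\lambda_2,\dots,\lambda_N\}$,
\begin{align*}
\|T_\lambda\|_\infty\lesssim K,\qquad\|S_\lambda\|_\infty\lesssim K^2,\qquad\|T_\lambda\|_2^2\asymp v(\lambda),\qquad\|S_\lambda\|_2^2\lesssim v(\lambda)+\iota(\lambda).
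\end{align*}
\end{lemma}
\begin{proof}
Let $w=e^{\mathrm i\omega}$ with $\omega\in[0,\pi]$, and let $\kappa=1-|\lambda|$.
For $\rho\in[0,1]$, the identity $|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2$ gives $|1-\rho w|\asymp1-\rho+\omega$.

Suppose $\lambda\ge0$. Then $1-\beta\lambda\asymp\alpha+\kappa$, $1/\kappa\le K$, and
\begin{align*}
|S_\lambda|\asymp\frac\alpha{(\kappa+\omega)^2(\alpha+\omega)},\qquad|T_\lambda|\asymp\omega|S_\lambda| .
\end{align*}
Thus, $|S_\lambda|\lesssim\kappa^{-2}$ and $\|S_\lambda\|_2^2\lesssim\min\{\kappa^{-3},\alpha\kappa^{-4}\}\asymp\iota(\lambda)$.
Because $\frac\omega{\alpha+\omega}\le\frac{\kappa+\omega}{\alpha+\kappa}$, we have $|T_\lambda|\lesssim\frac\alpha{(\alpha+\kappa)(\kappa+\omega)}$, and the two sides have the same order on $[\kappa,2\kappa]$.
Hence, $|T_\lambda|\lesssim1/\kappa$ and $\|T_\lambda\|_2^2\asymp\frac{\alpha^2}{\kappa(\alpha+\kappa)^2}\asymp v(\lambda)$.

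Suppose $\lambda<0$. Then $|1-\lambda w|\asymp\kappa+\pi-\omega$, $v(\lambda)\asymp\alpha^2/\kappa^3$, $\iota(\lambda)\asymp\alpha$, and $\alpha/\kappa^2\le K$.
On $[0,\pi/2]$, we have $|S_\lambda|\asymp\frac\alpha{\alpha+\omega}$ and $|T_\lambda|\lesssim\alpha$.
On $[\pi/2,\pi]$, we have $|S_\lambda|\asymp|T_\lambda|\asymp\alpha(\kappa+\pi-\omega)^{-2}$.
Taking maxima and integrating gives the four claims.
\end{proof}

\subsection{Main Proof}
The next two lemmas use only Eqs.~(\ref{eq:mean}-\ref{eq:dis}) and the condition
\begin{align}
\label{eq:cond}
0<\delta\le\frac\alpha4,\qquad\delta\,(|1-w|+\delta)\,|S_{\lambda_k}(w)|\le\frac14\quad\text{for all }|w|=1\text{ and }k\ge2 .
\end{align}
We will apply them again to the accelerated method.

\begin{lemma}[Consensus Error]
\label{lem:cons}
Under Assumptions~\ref{as:1}--\ref{as:4} and Eqs.~(\ref{eq:mean}), (\ref{eq:dis}), and (\ref{eq:cond}),
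\begin{align*}
L^2\|\mY\|_R^2\le\frac29\|\vh\|_R^2+C\Bigl(\frac{\delta\sigma^2}N+\delta^2\sigma^2\mathcal V\Bigr).
\end{align*}
\end{lemma}
\begin{proof}
Write $\mG=\mA+\mB+\mZ$, where the $i$-th columns of $\mA$, $\mB$, and $\mZ$ are $\nabla f_i(\bar\vx)$, $\nabla f_i(\vx_i)-\nabla f_i(\bar\vx)$, and $\vg_i-\nabla f_i(\vx_i)$.
Then $L\mY=-\delta\,S*(\Delta\mA+\Delta\mB+\Delta\mZ)$.

Since $\mB^{(0)}=\mathbf0$, we have $S*\Delta\mB=T*\mB$.
Eqs.~(\ref{eq:gain}) and (\ref{eq:cond}) give $\delta\|T*\mB\|_R\le\frac14\|\mB\|_R\le\frac14L\|\mY\|_R$.

The vectors $\mZ^{(r)}\vphi_k$ are martingale differences.
By independence across nodes, their variance is at most $\sum_i\phi_{k,i}^2\sigma^2=\sigma^2$, and at most $\sigma^2/b$ for $r=0$.
Using $\Delta\mZ=(1-w)\mZ-\mZ^{(0)}$, we get $\|S*\Delta\mZ\|_R^2\le2\sigma^2\mathcal V$.

Let $\mP\coloneqq\Delta\mA/(1-(1-\delta)w)$.
On the unit circle, $|1-(1-\delta)w|\le|1-w|+\delta$, so $\delta\|S*\Delta\mA\|_R\le\frac14\|\mP\|_R$.
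Extend $\mA$ and $\bar\vx$ to negative rounds by their initial values, and let $\pi_j=\delta(1-\delta)^{j-1}$ for $j\ge1$.
Because $\sum_{j>i}\pi_j=(1-\delta)^i$,
\begin{align*}
\mP^{(r)}=\sum_{j\ge1}\pi_j\bigl(\mA^{(r)}-\mA^{(r-j)}\bigr),\qquad\frac1{\sqrt N}\|\mA^{(r)}-\mA^{(r-j)}\|_F\le L\|\bar\vx^{(r)}-\bar\vx^{(r-j)}\| .
\end{align*}
By Eq.~(\ref{eq:mean}), $\bar\vx^{(r)}-\bar\vx^{(r-j)}=-\gamma(H*\bar\vg)^{(r)}$ for $H=\frac\alpha{1-\beta w}(w+\dots+w^j)$.
This filter has $\|H\|_\infty\le j$ and $\|H\|_2\le\sqrt j$.
The weights $\pi_j$ sum to one and have mean $1/\delta$.
Thus, Eq.~(\ref{eq:avg}) and Jensen's inequality give
\begin{align*}
\|\mP\|_R\le\delta\sum_{j\ge1}\pi_j\Bigl(j\|\vh\|_R+\sigma\sqrt{j/N}\Bigr)\le\|\vh\|_R+\sigma\sqrt{\delta/N}.
\end{align*}
Adding the three parts, we obtain
$\frac34L\|\mY\|_R\le\frac14\|\vh\|_R+\frac14\sigma\sqrt{\delta/N}+\delta\sigma\sqrt{2\mathcal V}$.
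Squaring proves the lemma.
\end{proof}

\begin{lemma}[Descent Lemma]
\label{lem:descent}
Under the assumptions of Lemma~\ref{lem:cons},
\begin{align*}
\Err\lesssim\frac{Lr_0}{\delta R}+\frac{\delta\sigma^2}N+\delta^2\sigma^2\mathcal V .
\end{align*}
\end{lemma}
\begin{proof}
Following \citet{yu2019} and \citet{takezawa2023}, let $\vz^{(r)}\coloneqq\bar\vx^{(r)}-\gamma\beta\bar\vu^{(r)}$.
Then $\vz^{(0)}=\vx^{(0)}$ and $\vz^{(r+1)}=\vz^{(r)}-\gamma\bar\vg^{(r)}$.
Smoothness and $-2\langle\va,\vh\rangle\le\|\va-\vh\|^2-\|\vh\|^2$ give
\begin{align*}
\E f(\vz^{(r+1)})\le\E f(\vz^{(r)})-\frac{\gamma(1-\delta)}2\E\|\vh^{(r)}\|^2+\frac\gamma2\E\|\nabla f(\vz^{(r)})-\vh^{(r)}\|^2+\frac{\gamma\delta\sigma^2}{2N}.
\end{align*}
In every round, $\|\nabla f(\vz)-\vh\|^2\le\frac{L^2}N\sum_i\|\vz-\vx_i\|^2=L^2\|\vz-\bar\vx\|^2+\frac{L^2}N\|\mY\|_F^2$.
Summing over $r<R$ and using $\delta\le1/4$, we get
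\begin{align*}
\frac34\|\vh\|_R^2\le\frac{2Lr_0}{\delta R}+L^2\|\vz-\bar\vx\|_R^2+L^2\|\mY\|_R^2+\frac{\delta\sigma^2}N .
\end{align*}
Applying Eq.~(\ref{eq:avg}) to $\bar\vu=\frac w{1-\beta w}\bar\vg$ and using $\delta\le\alpha/4$, we have
\begin{align*}
L^2\|\vz-\bar\vx\|_R^2\le\delta^2\Bigl(\frac{\|\vh\|_R}\alpha+\frac\sigma{\sqrt{\alpha N}}\Bigr)^2\le\frac18\|\vh\|_R^2+\frac{\delta\sigma^2}{2N}.
\end{align*}
Since $\frac18+\frac29<\frac34$, Lemma~\ref{lem:cons} shows that $\|\vh\|_R^2$, and then $L^2\|\mY\|_R^2$, obey the claimed bound.
Finally, $\sqrt{\Err}\le\|\vh\|_R+L\|\mY\|_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:freq}, Eq.~(\ref{eq:cond}) holds for $0<\delta\le c/K$, and $\mathcal V\lesssim V+I/(bR)$.
Lemmas~\ref{lem:descent} and~\ref{lem:tune}(a) give the first claim.

For the second claim, take $\eta=0$ if $\Phi_\beta\ge Lr_0$.
Otherwise $R\ge K$, and we use Eqs.~(\ref{eq:basic}-\ref{eq:iota}).
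Under (i), $I\le48V/(\alpha p^2)\le48VR$.
Under (iii), $I\le16KV/p\le16bRV$.
In both cases, the additional term is absorbed by the second term of $\Phi_\beta$.
Under (ii), $I\le K^3$ shows that it is absorbed by the third.
\end{proof}

\begin{remark}
\label{rem:zero}
If $\vu_i^{(0)}=\vc_i^{(0)}=\mathbf0$, then Eqs.~(\ref{eq:dis}-\ref{eq:du}) hold with $\Delta\mG$ replaced by $\Delta\mG+\mG^{(0)}$, so $\mA^{(0)}$ takes the place of $-\mZ^{(0)}$.
Lemma~\ref{lem:descent} then holds with the $S$-part of $\sigma^2\mathcal V$ replaced by $\zeta_0^2\max_{k\ge2}\|S_{\lambda_k}\|_2^2/R$, where $\zeta_0^2=\frac1N\sum_i\|\nabla f_i(\vx^{(0)})-\nabla f(\vx^{(0)})\|^2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

\subsection{Proof Sketch}
Fix all parameters, and let $\mathcal E$ be the supremum of $\Err$ over the problems that satisfy the assumptions.
We use four constructions.
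The first penalizes small steps, and the second gives the term $1/\alpha$ of $K$.
The third is a heterogeneous quadratic on which large steps are unstable, and it gives the other two terms of $K$.
The fourth turns zero-mean disagreement into a bias of $\bar\vx$ through an asymmetric piecewise quadratic.
This last device comes from lower bounds for Local SGD \citep{woodworth2020,glasgow2022}.

We use transitivity only through the following fact.
The projector onto an eigenspace of $\mW$ commutes with every permutation that preserves $\mW$, so its diagonal is constant.

\subsection{Useful Lemma}
\begin{lemma}
\label{lem:time}
The filters of Lemma~\ref{lem:rep} satisfy
(a) $\sum_j\max_{k\ge2}|T_{\lambda_k,j}|\lesssim K$, and
(b) $\sum_{j<r}T_{\lambda_k,j}^2\gtrsim v(\lambda_k)$ for all $k\ge2$ and $r\ge CK$.
\end{lemma}
\begin{proof}
(a) For $\lambda\ge0$, write $T_\lambda=\frac{\alpha w}{1-\beta w}\cdot\frac{1-w}{(1-\lambda w)^2}$.
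The absolute values of the coefficients of the first factor sum to one.
The $j$-th coefficient of the second is $\lambda^j-j(1-\lambda)\lambda^{j-1}$, whose absolute value is at most $Ce^{-\mu j/2}$.
These eigenvalues therefore contribute $\mathcal{O}(1/\mu)$.

For $\lambda<0$, write $T_\lambda=\frac{\alpha w(1-w)}{1-\beta w}\cdot\frac1{(1-\lambda w)^2}$.
The absolute values of the coefficients of the first factor sum to $2\alpha$, and those of the second are at most $(j+1)|\lambda_N|^j$.
These eigenvalues contribute at most $2\alpha/\nu^2$.

(b) We have $T_\lambda'=T_\lambda\bigl(\frac1w+\frac{2\lambda}{1-\lambda w}+\frac\beta{1-\beta w}\bigr)-S_\lambda$.
By Eqs.~(\ref{eq:basic}-\ref{eq:iota}) and Lemma~\ref{lem:freq}, $\sum_jj^2T_{\lambda,j}^2=\|T'_\lambda\|_2^2\lesssim K^2\|T_\lambda\|_2^2$.
Hence, the indices $j\ge CK$ carry at most half of $\|T_\lambda\|_2^2\asymp v(\lambda)$.
\end{proof}

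\subsection{Main Proof}
In the first two lemmas, $d=1$, there is no noise, and all $f_i$ are equal, so all nodes follow Eq.~(\ref{eq:mean}).

\begin{lemma}[Small Steps]
\label{lem:small}
$\mathcal E\ge Lr_0/(1+\delta R)$.
\end{lemma}
\begin{proof}
Let $G=\sqrt{Lr_0/(1+\delta R)}$.
Let $f(x)=Lx^2/2$ for $|x|\le G/L$ and $f(x)=G|x|-G^2/(2L)$ otherwise.
Start at $x^{(0)}=G/L+\gamma GR$, so that $f(x^{(0)})\le r_0$.
Each step has length at most $\gamma G$, so $f'(\bar x^{(r)})=G$ for all $r<R$.
\end{proof}

\begin{lemma}[Oscillation]
\label{lem:osc}
$\mathcal E\gtrsim Lr_0\min\{1,\frac1{\alpha R}\}$. If $\epsilon\coloneqq\eta L\ge4$, then $\mathcal E\ge2Lr_0$.
\end{lemma}
\begin{proof}
Take $f(x)=Lx^2/2$ with $f(x^{(0)})=r_0$, and put $x_r=\bar x^{(r)}/x^{(0)}$. Then $\Err=\frac{2Lr_0}R\sum_{r<R}x_r^2$ and
\begin{align*}
x_{r+1}=(1+\beta-\epsilon)x_r-\beta x_{r-1},\qquad x_{-1}=x_0=1 .
\end{align*}
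If $\epsilon\ge4$, then $|x_{r+1}|\ge2|x_r|-|x_{r-1}|$, so $|x_r|$ is non-decreasing. This proves the second claim.

Let $n=\min\{R,\lfloor1/\alpha\rfloor\}$ and $\Sigma=\sum_{r<n}x_r^2\ge1$.
It suffices to show $\Sigma\gtrsim n$ for $n\ge2$. In this case $\beta\ge1/2$ and $\beta^n\ge1/4$.

Suppose $\epsilon\le16/n^2$.
From $x_r-x_{r-1}=-\epsilon\sum_{j<r}\beta^{r-1-j}x_j$, we get $|x_r-1|\le\epsilon n\sqrt{n\Sigma}\le16\sqrt{\Sigma/n}$ for $r<n$.
Some $r<n$ has $|x_r|\le\sqrt{\Sigma/n}$, so $\Sigma\ge n/17^2$.

Suppose $16/n^2<\epsilon\le1$.
Then $\epsilon\ge\alpha^2$ and $4\beta-(1+\beta-\epsilon)^2=2\epsilon(1+\beta)-\epsilon^2-\alpha^2\ge\epsilon$.
The characteristic roots are therefore $\sqrt\beta e^{\pm\mathrm i\omega}$ with $|\sin\omega|\ge\sqrt\epsilon/2\ge2/n$.
Thus, $x_r=a\beta^{r/2}\cos(r\omega+\omega_0)$ with $|a|\ge1$, and $\Sigma\ge\frac14(\frac n2-\frac1{2|\sin\omega|})\ge\frac n{16}$.

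Suppose $\epsilon>1$.
The recurrence gives $x_r^2-x_{r+1}x_{r-1}=\epsilon\beta^r$.
Summing over $0\le r\le n-2$ yields $3\Sigma\ge(n-1)/4$.
\end{proof}

\begin{lemma}[Instability]
\label{lem:unstable}
Let $\epsilon=\eta L<4$ and $R\ge\max\{5,p^{-2}\}$. Suppose that one of the following holds:
\begin{align*}
(+)\quad&\lambda=\lambda_2,\quad\kappa=\mu<\min\{1/2,\alpha\},\quad\delta>32\kappa;\\
(-)\quad&\lambda=\lambda_N,\quad\kappa=\nu<1/2,\quad\delta\alpha>32\kappa^2 .
\end{align*}
Then $\mathcal E\gtrsim Lr_0/(\kappa^2R)$.
\end{lemma}
\begin{proof}
Let $m$ be the multiplicity of $\lambda$, and let $\ve_i=\sqrt{N/m}\,(\phi_{k,i})_{k:\lambda_k=\lambda}\in\mathbb{R}^m$.
Then $\sum_i\ve_i=\mathbf0$ and $\sum_jW_{ij}\ve_j=\lambda\ve_i$, and transitivity gives $\|\ve_i\|=1$.
For $a_1\in(0,\frac12]$ and $a_2,a_3\in[0,\frac12]$, consider the noiseless problem
\begin{align*}
f_i(s,\vy)=L\Bigl(\frac{a_1}2s^2+a_2s\langle\ve_i,\vy\rangle+\frac{a_3}2\|\vy\|^2\Bigr),\qquad(s,\vy)\in\mathbb{R}\times\mathbb{R}^m .
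\end{align*}
Each $f_i$ is $L$-smooth, and $f\ge0$.
Start at $(s_0,\mathbf0)$ with $La_1s_0^2/2=r_0$.
For scalars $s$ and $y$,
\begin{align*}
\nabla f_i(s,y\ve_i)=L\bigl(a_1s+a_2y,\ (a_2s+a_3y)\ve_i\bigr).
\end{align*}
By induction and Lemma~\ref{lem:rep}, $\vx_i^{(r)}=(s_r,y_r\ve_i)$ for scalar sequences $s$ and $y$.
In particular, $\|\nabla f(\bar\vx^{(r)})\|^2=2a_1Lr_0(s_r/s_0)^2$.
With $\tau(w)=\epsilon w/(1-\beta w)$, Eqs.~(\ref{eq:mean}-\ref{eq:dis}) read
\begin{align*}
\Delta s=-\tau(a_1s+a_2y),\qquad\Lambda y=-a_2\tau\Delta s,\qquad\text{where }\Lambda\coloneqq(1-\lambda w)^2+a_3(1-w)\tau .
\end{align*}
Eliminating $y$ and using $\Delta s=(1-w)s-s_0$, we obtain the identity of formal power series
\begin{align}
\label{eq:char}
\bigl[(1-w+a_1\tau)\Lambda-(1-w)a_2^2\tau^2\bigr]\,s=s_0\bigl[\Lambda-a_2^2\tau^2\bigr].
\end{align}
We choose $a_1,a_2,a_3$ so that the left bracket vanishes at $w=\lambda$ and the right one does not. Let $\tau_0=\tau(\lambda)$.

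In case $(+)$, we have $1-\beta\lambda\le2\alpha$, so $\tau_0\ge\delta/4\ge8\kappa$.
Take $a_1=\kappa/\tau_0$, $a_2=\sqrt2(1-\lambda^2)/\tau_0$, and $a_3=0$, all of which are at most $1/2$.
At $w=\lambda$, the left bracket is zero, and the right one is $-(1-\lambda^2)^2\le-\kappa^2$.

In case $(-)$, we have $\tau_0\le-\epsilon/4\le-8\kappa^2$. Take
\begin{align*}
a_1=a_2=\frac{\kappa^2}{|\tau_0|},\qquad a_3=\frac{(1-\lambda^2)^2-\Lambda_0}{(1-\lambda)|\tau_0|},\qquad\text{where }\Lambda_0=\frac{(1-\lambda)\kappa^4}{1-\lambda-\kappa^2}.
\end{align*}
These lie in $[0,\frac12]$ because $0<\Lambda_0\le\kappa^2\le(1-\lambda^2)^2\le4\kappa^2$.
At $w=\lambda$, we have $\Lambda=\Lambda_0$. The left bracket is zero, and the right one is $\Lambda_0-\kappa^4\ge\kappa^6/2$.

In both cases, $1-\beta\lambda\ge\kappa$, so $|\tau_0|\le4/\kappa$ and $a_1\ge\kappa^3/4$.
Multiplying Eq.~(\ref{eq:char}) by $(1-\beta w)^2$ gives $\mathcal Ps=s_0\mathcal N$.
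Here $\mathcal P$ and $\mathcal N$ are polynomials of degrees at most $5$ and $4$ with coefficients $\mathcal{O}(1)$, and they satisfy $\mathcal P(\lambda)=0$ and $|\mathcal N(\lambda)|\ge\kappa^8/2$.
Since $R\ge5$, the polynomial $\mathcal P\sum_{r<R}s_rw^r-s_0\mathcal N$ contains only the monomials $w^R,\dots,w^{R+4}$, and their coefficients are $\mathcal{O}(\max_{r<R}|s_r|)$.
Evaluating it at $w=\lambda$ gives
\begin{align*}
\max_{r<R}|s_r/s_0|\gtrsim\kappa^8|\lambda|^{-R}\ge\kappa^8e^{\kappa R}.
\end{align*}
Finally, $R\ge p^{-2}\ge1/(4\kappa^2)$, so $R\cdot\Err\gtrsim Lr_0\kappa^{19}e^{1/(2\kappa)}\gtrsim Lr_0/\kappa^2$.
\end{proof}

\begin{lemma}[Noiseless Lower Bound]
\label{lem:det}
There is an absolute constant $c_0>0$ such that
\begin{align*}
\mathcal E\ge c_0Lr_0\min\Bigl\{1,\frac{\max\{1/\delta,K\}}R\Bigr\}.
\end{align*}
\end{lemma}
\begin{proof}
If $R\le4$ or $\eta L\ge4$, Lemma~\ref{lem:osc} gives $\mathcal E\gtrsim Lr_0$.
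Otherwise, it suffices to show $\mathcal E\gtrsim Lr_0\min\{1,x/R\}$ for each $x\in\{1/\delta,1/\alpha,1/\mu,\alpha/\nu^2\}$.
Lemmas~\ref{lem:small} and~\ref{lem:osc} cover the first two values.
If $(+)$ holds, Lemma~\ref{lem:unstable} covers $1/\mu$. If it fails, then $1/\mu\le\max\{2/\alpha,32/\delta\}$.
Likewise, Lemma~\ref{lem:unstable} covers $\alpha/\nu^2$ if $(-)$ holds, and otherwise $\alpha/\nu^2\le\max\{4/\alpha,32/\delta\}$.
\end{proof}

\begin{lemma}[Noise]
\label{lem:noise}
There are absolute constants $c_1\le1/4$ and $C_1\ge8$ such that, whenever $C_1/R\le\delta'\le c_1\min\{\delta,1/K\}$,
\begin{align*}
\mathcal E\gtrsim\frac{\delta'\sigma^2}N+\delta'^2\sigma^2V .
\end{align*}
\end{lemma}
\begin{proof}
Let $d=1$, $x^{(0)}=0$, and $\ell=\delta'/\gamma\le L/4$. For $\chi\in\{0,\frac12\}$, take
\begin{align*}
F_i(x;\xi)=\frac\ell2\bigl(x^2+\chi x|x|\bigr)+\xi x,\qquad\xi\sim\mathcal N(0,\sigma^2).
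\end{align*}
The assumptions hold, and $f_i'(x)=\ell(x+\chi|x|)$.
Let $a^{(r)}=\frac1N\sum_i|x_i^{(r)}|$.
Substituting $\bar g=\ell\bar x+\ell\chi a+\bar\xi$ into Eq.~(\ref{eq:mean}) gives
\begin{align}
\label{eq:gamma}
\ell\bar x=-\Gamma*(\ell\chi a+\bar\xi),\qquad\Gamma(w)=\frac{\delta'\alpha w}{(1-w)(1-\beta w)+\delta'\alpha w}.
\end{align}
The denominator is $(1-\rho_1w)(1-\rho_2w)$, where $\rho_1,\rho_2$ are the roots of $(z-1)(z-\beta)+\delta'\alpha z$.
They are real because $\delta'\le\alpha/4$.
They lie in $[0,1)$ because their sum and product are non-negative and the quadratic is positive for $z\ge1$.
Thus, the coefficients $\Gamma_j$ are non-negative, with $\Gamma_0=0$, total mass $\Gamma(1)=1$, and mean $\Gamma'(1)=1/\delta'$.
By Markov's inequality,
\begin{align}
\label{eq:mass}
\sum_{1\le j\le2/\delta'}\Gamma_j\ge\frac12,\qquad\text{where }\frac2{\delta'}\le\frac R4 .
\end{align}

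First, let $\chi=0$.
For $r>R/4$, Eq.~(\ref{eq:mass}) and the Cauchy--Schwarz inequality give $\E(\ell\bar x^{(r)})^2\ge\frac{\sigma^2}N\sum_{j<r}\Gamma_j^2\ge\frac{\delta'\sigma^2}{8N}$.
This proves the first term.

Next, let $\chi=\frac12$ and $n=\lfloor R/2\rfloor$.
In the decomposition of Lemma~\ref{lem:cons}, the columns of $\mA^{(r)}$ are equal.
Hence, $\mY=\tilde\mY-\gamma T*\mB$, where $\tilde\mY\coloneqq-\gamma S*\Delta\mZ$.
Consider the norm $[\mY]\coloneqq\sum_{r<n}(\frac1N\E\|\mY^{(r)}\|_F^2)^{1/2}$.
By Lemma~\ref{lem:time}(a), $[\mY-\tilde\mY]\le C\delta'K[\mY]\le\frac14[\mY]$ if $c_1$ is small.
Therefore, $[\mY-\tilde\mY]\le\frac13[\tilde\mY]$.

The entry $\tilde Y_i^{(r)}$ is a centered Gaussian with variance
\begin{align*}
\gamma^2\sigma^2\sum_{k\ge2}\phi_{k,i}^2\Bigl(\sum_{j<r}T_{\lambda_k,j}^2+\frac{(T_{\lambda_k,r}-S_{\lambda_k,r})^2}b\Bigr).
\end{align*}
By transitivity, we may replace $\phi_{k,i}^2$ by $1/N$ in this sum, so the variance does not depend on $i$.
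By Lemma~\ref{lem:time}(b), it is $\Omega(\gamma^2\sigma^2V)$ for $r\ge CK$.
Since $R\ge C_1K$, this range includes at least half of the rounds $r<n$ if $C_1$ is large.
Using $\frac1N\sum_i|x_i^{(r)}-\bar x^{(r)}|\le2a^{(r)}$, we obtain
\begin{align*}
2\sum_{r<n}\E a^{(r)}\ge\sum_{r<n}\frac1N\sum_i\E|Y_i^{(r)}|\ge\sqrt{\frac2\pi}\,[\tilde\mY]-[\mY-\tilde\mY]\ge\frac13[\tilde\mY]\gtrsim R\gamma\sigma\sqrt V .
\end{align*}
Taking expectations in Eq.~(\ref{eq:gamma}) and using Eq.~(\ref{eq:mass}) gives $-\sum_{r<R}\E\bar x^{(r)}\ge\frac14\sum_{r<n}\E a^{(r)}$.
Because $|f'(x)|\ge\ell|x|/2$, Jensen's inequality yields
\begin{align*}
\Err\ge\frac{\ell^2}4\Bigl(\frac1R\sum_{r<R}\E\bar x^{(r)}\Bigr)^2\gtrsim\delta'^2\sigma^2V .
\end{align*}
This proves the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\mathcal E<c_0c_1Lr_0/C_1$.
Lemma~\ref{lem:det} then gives $\mathcal E\ge c_0Lr_0\max\{1/\delta,K\}/R$, which accounts for the third term of $\Phi_\beta$.
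These two inequalities show that $\delta'=c_0c_1Lr_0/(\mathcal ER)$ is admissible in Lemma~\ref{lem:noise}.
Substituting it gives $\mathcal E^2\gtrsim r_0\sigma^2L/(NR)$ and $\mathcal E^3\gtrsim r_0^2\sigma^2L^2V/R^2$, which are the other two terms.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:gap} and~\ref{cor:tuned}}
\begin{proof}[Proof of Corollary~\ref{cor:gap}]
From $1-\beta\lambda\ge(1-\lambda)/2$ and Eq.~(\ref{eq:basic}), we have
\begin{align}
\label{eq:VK}
V\le4\alpha^2Q\le\frac{4\alpha^2}{p^3},\qquad K\le\frac1\alpha+\frac2p+\frac{4\alpha}{p^2}\lesssim\frac1\alpha+\frac\alpha{p^2}.
\end{align}
For the converse, let $\bm\Pi$ be the permutation matrix of a perfect matching, and take
$\mW=\sqrt{1-p}\,\bm\Pi+(1-\sqrt{1-p})\frac1N\mathbf1\mathbf1^\top$.
This matrix is transitive and has spectral gap $p$.
At least $N/2$ of its eigenvalues equal $-\sqrt{1-p}$.
Hence, $\nu\le p$ and $V\gtrsim\alpha^2/p^3$.
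\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
For $\alpha\le p$, Eq.~(\ref{eq:VK}) gives $K\le7/\alpha$ and $V\le4\alpha^2Q$.
The upper bound follows from Lemma~\ref{lem:tune}(b) with $J=Q$ and $\bar\alpha=p$.

For an arbitrary $\beta$, let $\alpha'=\min\{\alpha,p\}$, so that $\alpha'\le2(1-\lambda_k)$ for all $k\ge2$. Then
\begin{align*}
\frac\alpha{1-\beta\lambda_k}\ge\frac\alpha{\alpha+1-\lambda_k}\ge\frac{\alpha'}{\alpha'+1-\lambda_k}\ge\frac{\alpha'}{3(1-\lambda_k)} .
\end{align*}
Thus, $V\ge\alpha'^2Q/9$, while $K\ge1/\alpha'\ge1/p$ by Eq.~(\ref{eq:basic}).
Lemma~\ref{lem:tune}(b) gives $\Phi_\beta\gtrsim\Phi_\star$.
The remaining claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

For Table~\ref{table:summary}, comparing terms in Eqs.~(\ref{eq:phi}) and (\ref{eq:tuned}) gives the transient times $N^3V^2+NK^2$ and $N(NQ)^{2/3}$, both at least of order $N/p^2$.
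On a torus of fixed dimension and side length $n$, we have $1-\lambda\asymp\|\bm k\|^2/n^2$, where $\bm k$ ranges over the nonzero integer vectors with entries in $(-n/2,n/2]$.
On the hypercube with $N=2^n$, we have $1-\lambda=j/n$ with multiplicity $\binom nj$.
Evaluating the sums gives the entries.

\section{Proof of Theorem~\ref{thm:acc}}
\label{sec:acc}

\subsection{Useful Lemma}
Fix $\lambda\in\{\lambda_2,\dots,\lambda_N\}$, and put $q=(1-\lambda)/4\in[16\theta^2,\frac12)$ and $\rho=1-\theta\ge\frac34$. Define
\begin{align*}
D(w)\coloneqq\frac{(1-w)^2}w+q+q\,\frac{1-w}{1-\rho w}.
\end{align*}

\begin{lemma}
\label{lem:rep2}
Accelerated Momentum Tracking satisfies Eqs.~(\ref{eq:mean}-\ref{eq:dis}) with $S_\lambda=\frac\alpha{(1-\beta w)D}$, and this function has no pole in $|w|\le1$.
\end{lemma}
\begin{proof}
We have $\bar\vs=\bar\vc=\bar\vd=\mathbf0$ in every round, which gives Eq.~(\ref{eq:mean}).
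In the notation of Lemma~\ref{lem:rep}, Eqs.~(\ref{eq:amt1}-\ref{eq:amt3}) with $x_0=0$ and $c_0=\eta u_0$ give
\begin{align*}
\frac{1-w}w\,x=-\eta\sum_{r\ge0}(u_{r+1}-u_0)w^r-\frac{qx}{1-w}-\frac{qx}{1-\rho w}.
\end{align*}
Multiplying by $1-w$ and using Eq.~(\ref{eq:du}) yields $Dx=-\eta\Delta g/(1-\beta w)$, which is Eq.~(\ref{eq:dis}).

The poles of $1/D$ are reciprocals of roots of
\begin{align*}
P(z)=(z-1)^2(z-\rho)+qz(2z-1-\rho)=z^3+a_2z^2+a_1z+a_0,
\end{align*}
where $a_2=2q-2-\rho$, $a_1=1+2\rho-q(1+\rho)$, and $a_0=-\rho$.
By Jury's criterion \citep{jury1964}, all roots of a monic real cubic lie in $|z|<1$ if $P(1)>0$, $P(-1)<0$, and $|a_1-a_0a_2|<1-a_0^2$.
Here $P(1)=q\theta>0$ and $P(-1)=q(3+\rho)-4(1+\rho)<0$.
Moreover, $a_1-a_0a_2=\theta(1+\rho-q)$ and $1-a_0^2=\theta(1+\rho)$, so the last condition also holds.
\end{proof}

\begin{lemma}
\label{lem:freq2}
$\|1/D\|_\infty\lesssim\dfrac1{\theta\sqrt q}$ and $\|1/D\|_2^2\lesssim\dfrac1{\theta q}$.
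\end{lemma}
\begin{proof}
Let $w=e^{\mathrm i\omega}$ with $\omega\in[0,\pi]$, and let $t=|1-w|=2\sin(\omega/2)$. Then
\begin{align*}
\operatorname{Re}D=q-t^2+\frac{q(1+\rho)t^2}{2(\theta^2+\rho t^2)}\in[q-t^2,\,3q-t^2],\qquad
\operatorname{Im}D=-\frac{q\theta\sin\omega}{\theta^2+\rho t^2}.
\end{align*}
If $t^2\le q/2$, then $|D|\ge q/2$. If $t^2\ge6q$, then $|D|\ge t^2/2$.
On these two ranges, $|D|\gtrsim q\ge\theta\sqrt q$, and their contribution to $\int|D|^{-2}d\omega$ is $\mathcal{O}(q^{-3/2})=\mathcal{O}(1/(\theta q))$.

On the remaining range, $q/2\le t^2\le6q<3$, so $\sin\omega\ge t/2$ and $\theta^2+\rho t^2\le2t^2$.
Hence, $|\operatorname{Im}D|\ge q\theta/(4t)\gtrsim\theta\sqrt q$, which completes the first claim.
On the same range,
\begin{align*}
\frac{d\operatorname{Re}D}{d(t^2)}=-1+\frac{q(1+\rho)\theta^2}{2(\theta^2+\rho t^2)^2}\le-1+\frac{4\theta^2}{\rho^2q}\le-\frac59,\qquad\frac{d(t^2)}{d\omega}=2\sin\omega\gtrsim\sqrt q .
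\end{align*}
The substitution $y=\operatorname{Re}D$ therefore bounds the contribution of this range by
$\frac C{\sqrt q}\int_{\mathbb{R}}\frac{dy}{y^2+c\theta^2q}\lesssim\frac1{\theta q}$.
\end{proof}

\subsection{Main Proof}
\begin{proof}[Proof of Theorem~\ref{thm:acc}]
Let $J=M/(N\mu^{3/2})$ and $\alpha=\min\{\theta,(Lr_0/(\sigma^2JR))^{1/5}\}$.
By Lemma~\ref{lem:tune}(b), it suffices to find a step size for which
\begin{align}
\label{eq:goal}
\Err\lesssim\sqrt{\frac{r_0\sigma^2L}{NR}}+\Psi(\alpha).
\end{align}
If $\alpha R<1$, then $\Psi(\alpha)\ge Lr_0$, and $\eta=0$ works. Assume $\alpha R\ge1$.

On the unit circle, $|1-\beta w|\ge\max\{\alpha,|1-w|/2\}$, so $|S_\lambda|\le1/|D|$ and $|T_\lambda|\le2\alpha/|D|$.
Lemma~\ref{lem:freq2} gives $|D|\gtrsim\theta^2\ge\alpha^2$. Therefore,
\begin{align*}
\delta(|1-w|+\delta)|S_\lambda|\lesssim\frac{\delta(\alpha+\delta)}{\alpha^2},
\end{align*}
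and Eq.~(\ref{eq:cond}) holds for $0<\delta\le c\alpha$.
Using $\|\alpha/(1-\beta w)\|_2^2\le\alpha$, the same lemma gives
\begin{align*}
\|T_\lambda\|_2^2\lesssim\frac{\alpha^2}{\theta q},\qquad\frac{\|S_\lambda\|_2^2}{bR}\lesssim\frac\alpha{\theta^2q\,bR}\le\frac{\alpha^2}{\theta q},
\end{align*}
where the last step uses $b\ge1/\theta$ and $\alpha R\ge1$.
Summing over the eigenvalues yields $\mathcal V\lesssim\alpha^2J$.
By Lemma~\ref{lem:rep2}, we may apply Lemma~\ref{lem:descent}.
Lemma~\ref{lem:tune}(a), with $\bar\delta=c\alpha$ and with $\alpha^2J$ in place of $J$, then gives Eq.~(\ref{eq:goal}).
\end{proof}

\end{document}
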